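\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\mc{\mathcal}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Track}{\textsc{Track}}

\begin{document}

\begin{frontmatter}

\title{Exact and All-Time Feasible Co-Optimization of CPU Scheduling and Machine Learning with Sign Messages over Time-Varying Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networked computing centers must share a CPU workload and train a common machine learning (ML) model over links of limited capacity. Doostmohammadian, Gabidullina and Rabiee proposed log-quantized dynamics for this problem on connected undirected networks. We observe that these dynamics can stall at every quantization level, and we prove a stronger convergence theorem for a new algorithm. Each node broadcasts one sign per coordinate per round and keeps no per-link memory. The network may be directed, unbalanced and only jointly connected. The demand, capacity and consensus constraints hold exactly at every round, and the cost never increases. The scheduling residual decays geometrically for all convex Lipschitz costs, at a rate independent of the costs. The ML loss may be non-convex, and every step size below $2/L$ is admissible, where $L$ is the smoothness constant of the average loss. On balanced networks with inverse spectral gap $\chi$, accuracy $\epsilon$ takes $\widetilde{\mc O}(\chi\log(1/\epsilon))$ rounds for scheduling, and we prove a lower bound that matches up to logarithmic factors. A strongly convex loss with condition number $\kappa$ takes $\widetilde{\mc O}(\chi\sqrt\kappa\log(1/\epsilon))$ rounds, which is the order of optimal unquantized first-order methods.
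\end{abstract}

\begin{highlights}
\item Exact convergence with one bit per coordinate on time-varying directed networks.
\item Demand, capacity and consensus constraints hold at every round.
\item A cost-independent scheduling rate, with a nearly matching lower bound.
\item A network-independent step-size range, non-convex losses, and acceleration.
\end{highlights}

\begin{keyword}
Distributed optimization \sep resource scheduling \sep all-time feasibility \sep quantization \sep directed networks
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec_intro}
Training a model across computing centers involves two decisions: which model the nodes adopt, and how much of the workload each node carries. Both are made by exchanging short messages over a network whose links change. The computation may be interrupted, so an intermediate allocation is useful only if it meets the demand and respects every capacity. This raises the question of \textit{how fast the exact optimum can be approached when every message is coarsely quantized and every iterate must be feasible}.

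We first review the closest results. Doostmohammadian, Gabidullina and Rabiee \cite{source} formulate the co-optimization problem. Their Theorem~1 asserts convergence under log-scale quantization of level $\rho$, for step sizes below $|\lambda_2|/(L(1+\rho/2))$, on undirected networks that are connected at all times and have algebraic connectivity $|\lambda_2|$. It gives no rate and treats capacities by penalties. Directed networks and more general non-convex losses are left open. Later work on log-quantized \cite{momentum} and single-bit \cite{lowbit} allocation retains the penalties and proves convergence up to a residual. With real-valued messages, all-time feasible methods are known for time-varying undirected networks \cite{doan} and, with local constraints, for fixed networks \cite{barrier}. The method of \cite{danyra} converges linearly under restricted strong convexity on a fixed undirected network. For learning, exact linear convergence with finitely many quantization levels is known on fixed digraphs \cite{xiong,zoom}. One-bit compressors are analyzed under the Polyak--{\L}ojasiewicz (PL) condition in \cite{wang}, and sparsified real vectors on time-varying digraphs in \cite{chen}. The method of \cite{qanm} combines acceleration with exact agreement on a fixed digraph, but has an error floor and no bound on communication rounds. Without quantization, order $\chi\sqrt\kappa\log(1/\epsilon)$ rounds is optimal for first-order gossip methods on time-varying networks \cite{kovalev}. We know of no earlier result giving linear convergence to the exact optimum, with messages of bounded length and hard constraints at all times, on a time-varying network.

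Our main contribution, Theorem~\ref{thm_main}, provides these guarantees on every uniformly jointly connected digraph. A deterministic version has a round count polynomial in the number of nodes. On balanced networks, which include those of \cite{source}, a randomized version depends on the network only through $\chi$ and logarithmic factors. We also show that the dynamics of \cite{source} must be changed to converge exactly, that some knowledge of the network is necessary, and that the scheduling rate is nearly optimal among all protocols with short messages. Several ingredients are borrowed: zooming quantizers \cite{carli,zoom}, stopping by max-consensus \cite{rikos}, dithered and sum-preserving averaging \cite{aysal,frasca}, and price bisection \cite{xing}. Lemma~\ref{lem_det} adapts the one-bit counting method of Blanc, Di Luna and Viglietta \cite{blanc} to digraphs, where out-degrees are known to yield linear equations for class sizes (see \cite{diluna}). The new steps are the use of quantization residuals to build exactly feasible allocations, a two-sided warm start that keeps the total cost of bisection linear in $\log(1/\epsilon)$, and a sup-norm analysis of sign averaging under switching.

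\textit{Paper Organization:} Section~\ref{sec_prob} states the problem and assumptions, Section~\ref{sec_alg} describes the algorithm, and Section~\ref{sec_analysis} proves the main theorem. Section~\ref{sec_ex} contains the counterexample and the lower bounds, and Section~\ref{sec_con} closes the paper.

\textit{Notations:} For local quantities $v_1,\dots,v_n$, we write $\av v=\frac1n\sum_iv_i$. The norm $\|\cdot\|$ is Euclidean, $\mb 1_n$ is the all-ones vector, and $\log_2^+=\max\{\log_2,0\}$. The symbol $\widetilde{\mc O}$ hides logarithmic factors that do not depend on $\epsilon$.

\section{Problem Formulation}\label{sec_prob}
Following \cite{source}, a group of $n\ge2$ nodes solves
\begin{align}\label{eq_opt}
\min_{\mb x,\mb y}~&\sum_{i=1}^n f_i(x_i)+g_i(\mb y_i)\\ \nonumber
\text{s.t.}~&\mb y_1=\dots=\mb y_n,\qquad \sum_{i=1}^nx_i=b,\qquad x_i\in\Xi_i=[\underline\xi_i,\overline\xi_i].
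\end{align}
Here $x_i$ is the CPU load of node $i$, the box $\Xi_i$ is bounded with $\underline\xi_i<\overline\xi_i$, and $\mb y_i\in\mbb R^m$ is the local copy of the model. Put $F(\mb x)=\frac1n\sum_if_i(x_i)$ and $G=\frac1n\sum_ig_i$. Let $F^*=F(\mb x^*)$ be the constrained minimum of $F$, and let $G^*=\inf G$.

\begin{ass}\label{ass_cost}
Each $f_i$ is convex and Lipschitz on $\Xi_i$. The gradient $\nabla G$ is $L$-Lipschitz, each $\nabla g_i$ is $\ell$-Lipschitz for some $\ell\ge L$, and $G^*>-\infty$.
\end{ass}

\subsection{CPU Scheduling Model}
The CPU costs need not be smooth or strictly convex, so both quadratic models and piecewise linear tariffs are covered. Node $i$ must be able to minimize $f_i(x)-px$ over an interval. Let $U\ge2$ be the least power of two that exceeds the Lipschitz constants of all $f_i$ and satisfies
\[
6/U\le\overline\xi_i-\underline\xi_i\le U\qquad\text{for all }i.
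\]
The algorithm finds $U$ itself.

\subsection{ML Objective}
All nodes start from one model $\mb y^0$, for example zero. For $0<\mu\le L$, the \textit{PL condition} means
\begin{equation}\label{eq_pl}
\|\nabla G(\mb y)\|^2\ge2\mu\,(G(\mb y)-G^*)\qquad\text{whenever }G(\mb y)\le G(\mb y^0).
\end{equation}
We write $\kappa=L/\mu$, $E_0=G(\mb y^0)-G^*$, and
\[
V=2+1/L+E_0+\max_i\|\nabla g_i(\mb y^0)\|.
\]

\begin{rem}\label{rem_source}
In \cite{source}, the $f_i$ are smooth and strictly convex, the $g_i$ are smooth with $\nabla^2g_i\preceq LI$ and $\sum_i\nabla^2g_i\succ0$, and an optimizer exists. Then $\nabla^2g_i\succ-(n-1)LI$, so Assumption~\ref{ass_cost} holds with $\ell=nL$. The sublevel sets of $G$ are compact and convex, and $G$ is strongly convex on each of them. Hence \eqref{eq_pl} also holds for some $\mu>0$.
\end{rem}

\subsection{Algebraic Graph Theory}
Communication takes place in synchronous rounds over digraphs $\mc G_0,\mc G_1,\dots$, which are fixed in advance and unknown to the nodes. In each round, a node broadcasts one message to its out-neighbours. Nodes have no identifiers, and local arithmetic is exact. Each transmitted number passes through the quantizer of \cite{source},
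\begin{equation}\label{eq_q}
q(x)=\operatorname{sgn}(x)\exp\big(\rho\,[\ln|x|/\rho]\big),
\end{equation}
where $[\cdot]$ rounds to the nearest integer. We transmit only $\pm1$. Since $q(\pm1)=\pm1$, nothing below depends on $\rho$.

\begin{ass}\label{ass_net}
The nodes know an integer $D$ such that, in any $D$ consecutive rounds, every node can reach every other node using at most one link per round. Each node knows its current out-degree.
\end{ass}

If the union of any $B$ consecutive graphs is strongly connected, one may take $D=(n-1)B$. The faster, randomized version uses link weights $w_{ij}(k)\ge0$, known to the receiver $i$ and zero unless $j$ sends to $i$. Define $\overline W_k$ by $(\overline W_kv)_i=\sum_jw_{ij}(k)(v_j-v_i)$.

\begin{ass}[randomized version only]\label{ass_bal}
For all $i$ and $k$, $\sum_jw_{ij}(k)=\sum_jw_{ji}(k)\le1$. For some $\chi\ge1$, $-v^\top\overline W_kv\ge\|v\|^2/\chi$ for all $k$ and all $v\perp\mb 1_n$. The nodes know $n$ and $\chi$, or upper bounds that then replace them in the estimates.
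\end{ass}

The networks of \cite{source} satisfy these inequalities after division by the largest weighted degree $w_{\max}$, with $\chi=\max\{1,w_{\max}/|\lambda_2|\}$.

\begin{lem}\label{lem_lap}
Let Assumption~\ref{ass_bal} hold and $0<\eta\le\frac12$. Then $A_k=I+\eta\overline W_k$ is doubly stochastic, and
\begin{align}
\|A_kv\|^2&\le(1-\eta/\chi)\|v\|^2&&(v\perp\mb 1_n),\label{eq_contr}\\
\|\eta\overline W_k^\top v\|^2&\le2\eta\big(\|v\|^2-\|A_k^\top v\|^2\big)&&(v\in\mbb R^n).\label{eq_diss}
\end{align}
Moreover, one may take $D=\lfloor4\chi\ln n\rfloor+1$.
\end{lem}
\begin{proof}
The matrix $I+\overline W_k$ is doubly stochastic, hence so is $A_k$. From $\|(I+\overline W_k)v\|\le\|v\|$ we get $\|\overline W_kv\|^2\le-2v^\top\overline W_kv$. Therefore
\[
\|v\|^2-\|A_kv\|^2\ge-2\eta(1-\eta)v^\top\overline W_kv\ge-\eta v^\top\overline W_kv\ge\tfrac\eta2\|\overline W_kv\|^2 .
\]
The same holds for the transposes, which proves both inequalities. For $\eta=\frac12$, every entry of a product of $D$ consecutive matrices $A_k$ is within $e^{-D/(4\chi)}<1/n$ of $1/n$. It is therefore positive, and the required path exists.
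\end{proof}

\section{The Proposed Networked Algorithm}\label{sec_alg}
Each message has $m+1$ signs. Scheduling uses a lane of $d=1$ sign and learning uses a lane of $d=m$ signs. The lanes run concurrently and independently.

\subsection{Tracking with Sign-Valued Data-Exchange}
A \textit{poll} decides whether some node has a given local property. For $D$ rounds, a node sends $+1$ if it has the property or has received $+1$ during the poll, and sends $-1$ otherwise. All nodes then know the answer. A lane runs $d$ polls in parallel.

A \textit{tracker} for local data $v_i\in\mbb R^d$ consists of a common estimate $c\in\mbb R^d$, a common scale $h>0$, and private residuals $z_i\in\mbb R^d$, such that
\begin{equation}\label{eq_inv}
c+\av z=\av v,\qquad\|z_i\|_\infty\le h\quad\text{for all }i.
\end{equation}
In particular, $\|c-\av v\|_\infty\le h$. The \textit{blank} tracker has $v_i=z_i=c=0$ and $h=1$. A \textit{halving} replaces $h$ by $h/2$ and preserves \eqref{eq_inv}. We use one of two rules.

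\textbf{Deterministic rule.} Node $i$ forms the sign vector $\sigma_i\in\{\pm1\}^d$ of $z_i$, with sign $+1$ at zero. The nodes compute $\av\sigma$ exactly by the procedure in Lemma~\ref{lem_det}, and set
\[
z_i\leftarrow z_i-\tfrac h2\sigma_i,\qquad c\leftarrow c+\tfrac h2\av\sigma,\qquad h\leftarrow\tfrac h2 .
\]

\textbf{Randomized rule.} Under Assumption~\ref{ass_bal}, take $D$ from Lemma~\ref{lem_lap} and put
\[
\Lambda=\ln(64nm\chi),\qquad\eta=1/(4096\Lambda),\qquad T=\lceil\chi\Lambda/\eta\rceil .
\]
An \textit{attempt} starts with $T$ rounds of the following update in each coordinate. Node $i$ draws a fresh sign $\sigma_i$ whose mean is $z_i/(2h)$ clipped to $[-1,1]$, broadcasts it, and sets
\begin{equation}\label{eq_mix}
z_i\leftarrow z_i+2h\eta\sum_jw_{ij}(k)\big(q(\sigma_j)-q(\sigma_i)\big).
\end{equation}
Balance of the weights preserves $\av z$. Four polls per coordinate then look for the first $a\in\{\pm h/4,\pm3h/4\}$ with $|z_i-a|\le h/2$ for all $i$. If every coordinate has such a value, the nodes subtract it from the residuals, add it to $c$, and halve $h$. Otherwise they restore the old residuals and make a new attempt.

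\textbf{Changing the data.} For $0\le\delta\le\frac12$ and $\theta\ge0$, let
\[
\omega(c)=\max\{\delta\|c\|/\sqrt d,\ \theta\}.
\]
The routine $\Track(\delta,\theta)$ turns a tracker for $v$ into one for new data $v'$:
\begin{enumerate}
\item Add $v_i'-v_i$ to $z_i$.
\item While a poll finds a node with $\|z_i\|_\infty>h$, double $h$.
\item While $h>\omega(c)$, perform a halving. Finally, raise $h$ to $\omega(c)$.
\end{enumerate}
An \textit{operation} is a halving, or a poll made outside a halving.

\subsection{Scheduling and Learning Updates}
Scheduling proceeds in stages with tolerances $\theta=U^{-1},U^{-2},U^{-4},\dots$. In a stage, let $r_i(p)$ be the least minimizer of $f_i(x)-px$ over the tightened box $[\underline\xi_i+3\theta,\overline\xi_i-3\theta]$. This is nondecreasing in the price $p$, and $r_i(-U)$, $r_i(U)$ are the endpoints of that box.

To \textit{probe} $p$ is to run $\Track(\frac12,\theta)$ with new data $r_i(p)-x_i$. If any probe returns $|c|\le2\theta$, the nodes form the candidate
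\begin{equation}\label{eq_cand1}
u_i=r_i(p)-z_i-c
\end{equation}
and jump to (S4). Subject to this exit rule, a stage runs as follows.
\begin{itemize}
\item[(S1)] Probe $p_-=-U$ and $p_+=U$ from blank trackers, obtaining $c_-$ and $c_+$. If $c_->0$ or $c_+<0$, end the stage.
\item[(S2)] While $p_+-p_->\theta$, start two probes of the midpoint, from copies of the trackers at $p_-$ and at $p_+$. Alternate their operations and keep the first to finish. The midpoint and its tracker replace the upper endpoint if $c>0$, and the lower endpoint otherwise.
\item[(S3)] Apply $\Track(0,\theta)$ to both endpoint trackers, with unchanged data, obtaining $(c_\pm,z^\pm)$. With $\lambda=c_+/(c_+-c_-)$, form
\begin{equation}\label{eq_cand2}
u_i=\lambda\big(r_i(p_-)-z_i^-\big)+(1-\lambda)\big(r_i(p_+)-z_i^+\big).
\end{equation}
\item[(S4)] Run $\Track(0,\theta)$ from a blank tracker with data $f_i(u_i)-f_i(x_i)$. If $c\le-\theta$, every node sets $x_i\leftarrow u_i$.
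\end{itemize}

For learning, the nodes keep one tracker, initially blank. At iteration $t$ they run $\Track(\delta,0)$ with data $\nabla g_i(\mb y^t)$, obtain $c_t$, and set
\begin{equation}\label{eq_gd}
\mb y^{t+1}=\mb y^t-\alpha c_t,\qquad\delta=(2-\alpha L)/4 .
\end{equation}
If $G$ is $\mu$-strongly convex with known $\mu<L$, the \textit{accelerated update} takes $\delta=\frac12$ and $\mb y^{t+1}=\mb u^J$ instead. Here $J=\lceil3\sqrt\kappa\rceil$, $\mb u^0=\mb w^0=\mb y^t$, and Nesterov's iteration gives
\begin{equation}\label{eq_acc}
\mb u^j=\mb w^{j-1}-\hat c^j/L,\qquad
\mb w^j=\mb u^j+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(\mb u^j-\mb u^{j-1}).
\end{equation}
Each $\hat c^j$ is returned by $\Track\big(0,\|c_t\|/(64\kappa\sqrt m)\big)$ with data $\nabla g_i(\mb w^{j-1})$, started from a copy of the tracker at $\mb y^t$. Algorithm~\ref{alg_1} collects the steps.

\begin{algorithm}
\textbf{Input:} $D$, $\alpha$, $L$, a halving rule, and $f_i,g_i,\Xi_i$ at node $i$\;
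\textbf{Initialization:} feasible $\mb x(0)$, $\mb y_i(0)=\mb y^0$\;
On the scheduling lane, find $U$ by polling the values $2,4,8,\dots$\;
\While{not interrupted, on both lanes concurrently}{
Scheduling lane: run the next stage (S1)--(S4)\;
Learning lane: run \eqref{eq_gd} or \eqref{eq_acc}, and set $\mb y_i\leftarrow\mb y^{t+1}$\;
}
\textbf{Return} the current $x_i$ and $\mb y_i$\;
\caption{Co-optimization with sign messages}\label{alg_1}
\end{algorithm}

\section{Analysis of Convergence, Feasibility and Optimality}\label{sec_analysis}
We begin with feasibility and optimality, which use only the invariant \eqref{eq_inv}. We then bound the duration and the number of operations. Within a stage, write $S(p)=\av{r(p)}-b/n$.

\begin{lem}\label{lem_feas}
(\textbf{all-time feasibility}) Under Assumptions~\ref{ass_cost}--\ref{ass_net}, all constraints of \eqref{eq_opt} hold at every round of Algorithm~\ref{alg_1}, and $F(\mb x)$ never increases.
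\end{lem}
\begin{proof}
All branching, and all values of $c$ and $h$, depend only on common inputs and poll outcomes. The nodes therefore update simultaneously and hold the same model.

Suppose $\mb x$ is feasible at the start of a stage. The data of a probe then have average $S(p)$. If $|c|\le2\theta$, then $h=\theta$. By \eqref{eq_inv}, the candidate \eqref{eq_cand1} satisfies $\av u=b/n$ and $|u_i-r_i(p)|\le3\theta$, so it is feasible.

If $|c|>2\theta$, then $|S(p)-c|\le|c|/2$. Thus $S(p)$ has the sign of $c$, and $|S(p)|>\theta$. It follows that $S(p_-)<-\theta$ and $S(p_+)>\theta$ throughout (S2). In (S3), $|c_\pm-S(p_\pm)|\le\theta$, so $c_-<0<c_+$ and $0<\lambda<1$. The candidate \eqref{eq_cand2} has average
\[
b/n+\lambda c_-+(1-\lambda)c_+=b/n,
\]
and each entry is within $\theta$ of its tightened box. It is feasible as well. Finally, acceptance in (S4) implies $F(\mb u)-F(\mb x)\le c+\theta\le0$.
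\end{proof}

\begin{lem}\label{lem_opt}
(\textbf{optimality}) After the stage with tolerance $\theta$, $F(\mb x)-F^*\le14U\theta$.
\end{lem}
\begin{proof}
If the stage ends in (S1) with $c_->0$, then $b<\sum_i\underline\xi_i+3n\theta$. Any two feasible allocations are then within $\ell_1$-distance $6n\theta$, so $F(\mb x)-F^*\le6U\theta$. The case $c_+<0$ is symmetric.

Otherwise a candidate is formed. For \eqref{eq_cand1}, put $p_-=p_+=p$ and $\lambda=1$. The function $\psi_i(x)=f_i(x)-p_-x$ is convex and $2U$-Lipschitz on $\Xi_i$. Let $x_i'$ be the projection of $x_i^*$ onto the tightened box. By the definition of $r_i$,
\[
\psi_i(r_i(p_-))\le\psi_i(x_i'),\qquad
\psi_i(r_i(p_+))\le\psi_i(x_i')+(p_+-p_-)U.
\]
We have $p_+-p_-\le\theta$ and $|x_i'-x_i^*|\le3\theta$. Also, $u_i$ is within $3\theta$ of $\lambda r_i(p_-)+(1-\lambda)r_i(p_+)$. Convexity gives $\psi_i(u_i)\le\psi_i(x_i^*)+13U\theta$. On averaging, the price terms cancel because $\av u=\av{x^*}$. Hence $F(\mb u)\le F^*+13U\theta$. If (S4) rejects the candidate, then $F(\mb x)<F(\mb u)+2\theta$, and $U\ge2$ completes the proof.
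\end{proof}

The next two lemmas convert operations into rounds.

\begin{lem}\label{lem_det}
Under Assumption~\ref{ass_net}, the deterministic rule can be implemented so that the first $N$ operations on a lane take $\mc O(nDN+n^2D\log(nD))$ rounds.
\end{lem}
\begin{proof}
Throughout the run, the lane maintains an ordered partition $C_1,\dots,C_R$ of the nodes. Each node knows $R$ and its own class index. The lane also maintains a subspace $Z\subset\mbb R^n$ of vectors that sum to zero and are constant on classes. All nodes know $Z$ in terms of the class values $(\phi_a)_{a\le R}$. Initially $R=1$ and $Z=\{0\}$. Splitting classes preserves these properties. To compute $\av\sigma$, the nodes perform two steps.

\textit{Step 1: the signs of each class.} Two parallel polls per class reveal which signs occur in each coordinate. If some class contains both signs in some coordinate, the first such class is split by the first such coordinate, and the pass is repeated. A pass takes at most $2nD$ rounds. At most $n-1$ passes in the entire run end with a split. After a pass without a split, $\sigma$ is constant on classes and all its class values are known.

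\textit{Step 2: the proportions of the classes.} The space
\[
Z^\circ=\Big\{\nu\in\mbb R^R:\sum_a\nu_a\phi_a=0\text{ for all }\phi\in Z\Big\}
\]
contains the positive vector $(|C_a|)_a$. If $\dim Z^\circ=1$, the nodes know every $|C_a|/n$, and hence $\av\sigma$.

Otherwise $Z^\circ$ contains a nonzero vector $\nu\ge0$ with a zero entry. Indeed, take $\nu'\in Z^\circ$ not proportional to $(|C_a|)_a$, and subtract $\min_a(\nu'_a/|C_a|)$ times the latter. The nodes select such a $\nu$ from $Z^\circ$ by a fixed linear programming rule. Let $\mc S$ be the union of the classes with $\nu_a=0$, a nonempty proper set of nodes.

For $D$ rounds, the nodes of $\mc S$ send $+1$ and the others send $-1$. Let $\phi_i$ be the number of $+1$ messages that node $i$ receives, minus the sum of its out-degrees over these rounds if $i\in\mc S$. Then $\sum_i\phi_i=0$. Outside $\mc S$ we have $\phi_i\ge0$, and some inequality is strict by Assumption~\ref{ass_net}. If $\phi$ belonged to $Z$, it would be constant on classes with $\sum_a\nu_a\phi_a>0$, contradicting $\nu\in Z^\circ$. Thus $\phi\notin Z$.

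Each node now encodes its class index and $\phi_i$ as a binary word of length $\mc O(\log(nD))$. The nodes list the distinct words by exploring their prefix tree. At each prefix, three polls ask whether some word ends there, continues with $0$, or continues with $1$. This takes $\mc O(n\log(nD))$ polls. The words define the refined classes, $Z$ is enlarged by $\phi$, and Step~2 is repeated. Since $\dim Z\le n-1$, there are at most $n-1$ enlargements in the entire run. Adding the costs proves the bound.
\end{proof}

\begin{lem}\label{lem_rand}
Under Assumption~\ref{ass_bal} and the randomized rule, the first $N$ operations on a lane take at most $2N(T+4D)=\mc O(N\chi\log^2(nm\chi))$ rounds, with probability at least $1-4^{-N}$.
\end{lem}
\begin{proof}
Condition on the history before an attempt, number its rounds from zero, and fix a coordinate. Let $z(k)\in\mbb R^n$ collect the residuals. Let $\zeta(k)$ be $2h$ times the difference between $\sigma(k)$ and its conditional mean. Given the past, its entries are independent, centered, and confined to intervals of length $4h$. Put $\Phi(t,k)=A_{t-1}\cdots A_k$, with $\Phi(t,t)=I$, and define
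\[
M(t)=\sum_{k<t}\Phi(t,k+1)\,\eta\overline W_k\zeta(k).
\]
Until clipping occurs, \eqref{eq_mix} gives $z(t)=\Phi(t,0)z(0)+M(t)$.

Fix $i$ and $t$, and let $v_k=\Phi(t,k)^\top e_i$, where $e_i$ is the $i$th unit vector. These vectors are deterministic and satisfy $v_k=A_k^\top v_{k+1}$. By \eqref{eq_diss},
\[
\sum_{k<t}\|\eta\overline W_k^\top v_{k+1}\|^2\le2\eta\sum_{k<t}\big(\|v_{k+1}\|^2-\|v_k\|^2\big)\le2\eta .
\]
Hoeffding's lemma, applied round by round, yields $\mbb E e^{sM_i(t)}\le e^{4s^2h^2\eta}$ for all real $s$. Hence
\[
\mbb P\big(|M_i(t)|>h/8\big)\le2e^{-1/(1024\eta)}=2e^{-4\Lambda}.
\]
Since $T\le8192\chi\Lambda^2$, the union of these events over nodes, coordinates and $t\le T$ has probability at most $256\Lambda^2e^{-3\Lambda}\le1/16$.

Outside this union, induction gives $\|z(t)\|_\infty\le h+h/8$, so clipping never occurs. By \eqref{eq_contr},
\[
|z_i(T)-\av z|\le\sqrt n\,h\,e^{-\eta T/(2\chi)}+h/8\le h/4 .
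\]
One of the four tested values is within $h/4$ of $\av z\in[-h,h]$, so the attempt succeeds. Thus the probability of at least $N$ failures among the first $2N$ attempts is at most $\binom{2N}N16^{-N}\le4^{-N}$. Each attempt or poll lasts at most $T+4D$ rounds, which proves the claim.
\end{proof}

\begin{lem}\label{lem_track}
Consider a call of $\Track(\delta,\theta)$ with input scale $h$. Put $\Delta=\max_i\|v_i'-v_i\|_\infty$, and suppose that $\omega'=\omega(\av{v'})>0$. The call returns a scale in $[\frac23\omega',2\omega']$ after at most
\begin{equation}\label{eq_cost1}
3+\log_2(1+\Delta/h)+\log_2^+\big(3(h+\Delta)/\omega'\big)
\end{equation}
operations. If the input was returned by a call with the same parameters, and $\omega_{\rm old}=\omega(\av v)$, the number of operations is at most
\begin{equation}\label{eq_cost2}
7+2\log_2(1+\Delta/\omega_{\rm old})+\log_2(\omega_{\rm old}/\omega').
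\end{equation}
\end{lem}
\begin{proof}
Doubling stops at a scale below $2(h+\Delta)$, after at most $2+\log_2(1+\Delta/h)$ polls. From then on \eqref{eq_inv} holds, so $|\omega(c)-\omega'|\le\hat h/2$ when the current scale is $\hat h$. Halving therefore stops no later than when $\hat h\le\frac23\omega'$, which gives \eqref{eq_cost1}. At the end $\hat h=\omega(c)$, and the same inequality gives the stated range. For \eqref{eq_cost2}, insert $\frac23\omega_{\rm old}\le h\le2\omega_{\rm old}$ into \eqref{eq_cost1}. The last term is then at most $\log_2(6(\omega_{\rm old}+\Delta)/\omega')$, because $\omega'\le\omega_{\rm old}+\Delta$.
\end{proof}

\begin{theorem}\label{thm_main}
(\textbf{convergence}) Let Assumptions~\ref{ass_cost}--\ref{ass_net} hold, let $\mb x(0)$ be feasible, and let $\rho>0$, $0<\alpha<2/L$ and $0<\epsilon<1$ be arbitrary. Put $\Gamma=\log(2m\ell/L)$. Algorithm~\ref{alg_1} broadcasts $m+1$ bits per node per round and has the following properties.
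\begin{enumerate}
\item[(i)] All constraints of \eqref{eq_opt} hold at every round, and neither $F$ nor $G$ ever increases.
\item[(ii)] $F-F^*\le\epsilon$ after $\mc O(\log n\,\log(U/\epsilon))$ operations.
\item[(iii)] Some iterate has $\|\nabla G\|\le\epsilon$ within $\mc O(\Gamma LE_0/\epsilon^2+\log(V/\epsilon))$ operations. Under \eqref{eq_pl}, $G-G^*\le\epsilon$ after $\mc O(\Gamma\kappa\log(V/\epsilon))$ operations.
\item[(iv)] If $G$ is $\mu$-strongly convex, the accelerated update preserves (i) and reaches $G-G^*\le\epsilon$ after $\mc O(\sqrt\kappa\log(2m\ell/\mu)\log(V/\epsilon))$ operations.
\end{enumerate}
With the deterministic rule, $N$ operations take $\mc O(nDN+n^2D\log(nD))$ rounds. With Assumption~\ref{ass_bal} and the randomized rule, they take $\mc O(N\chi\log^2(nm\chi))$ rounds with probability at least $1-4^{-N}$. The constants are absolute, except that those in (iii) depend on $\alpha L$.

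In particular, for the costs considered in \cite{source}, the iterates converge to the exact optimizer of \eqref{eq_opt} and the cost residual decays geometrically in the number of rounds (almost surely, for the randomized rule).
\end{theorem}
\begin{proof}
\textit{Scheduling.} Fix a stage and recall that $U\le1/\theta$. All data in (S1), (S3) and (S4) are bounded by $U^2$. By \eqref{eq_cost1}, these steps take $\mc O(\log(1/\theta))$ operations.

Step (S2) makes at most $\log_2(2U/\theta)$ passes. Write $\omega_p=\max\{|S(p)|/2,\theta\}\in[\theta,U]$, and suppose that the midpoint $p$ has $S(p)\ge0$. Since every $r_i$ is nondecreasing, the probe started from $p_+$ has
\[
\Delta\le\sum_i\big(r_i(p_+)-r_i(p)\big)=n\big(S(p_+)-S(p)\big)\le2n\,\omega_{p_+}.
\]
By \eqref{eq_cost2}, it needs at most
\[
7+2\log_2(1+2n)+\log_2(\omega_{p_+}/\omega_p)
\]
operations, and the two alternating probes need at most twice as many. Unless the pass produces a candidate, $p$ becomes the new $p_+$, whichever probe finishes first. The last terms therefore telescope over all such passes, to at most $\log_2(U/\theta)$. Passes with $S(p)<0$ are treated in the same way, using $p_-$.

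A stage thus takes $\mc O(\log n\log(1/\theta))$ operations, and $\log(1/\theta)$ doubles between stages. The first stage with $14U\theta\le\epsilon$ has $\theta>(\epsilon/(14U))^2$. Finding $U$ takes $\log_2U$ polls. Lemmas~\ref{lem_feas} and~\ref{lem_opt} now give (ii).

\textit{Learning.} Put $\gamma_t=\|\nabla G(\mb y^t)\|$ and $E_t=G(\mb y^t)-G^*$. If $\gamma_t=0$, then $\omega(c)\le h/2$ throughout the halving loop. The call never ends, and the model stays at this stationary point. Otherwise the call returns $\|c_t-\nabla G(\mb y^t)\|\le\delta\|c_t\|$, so
\begin{equation}\label{eq_rel}
\tfrac23\gamma_t\le\|c_t\|\le2\gamma_t .
\end{equation}
Smoothness and \eqref{eq_gd} give
\begin{equation}\label{eq_desc}
E_{t+1}\le E_t-\alpha\Big(1-\delta-\frac{\alpha L}2\Big)\|c_t\|^2\le E_t-\frac{\alpha(2-\alpha L)}9\gamma_t^2 .
\end{equation}
Together with Lemma~\ref{lem_feas}, this proves (i).

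The call at $\mb y^{t+1}$ has $\Delta\le2\alpha\ell\gamma_t$ and $\omega_{\rm old}=\delta\gamma_t/\sqrt m$. By \eqref{eq_cost2}, it takes at most $\mc O(\Gamma)+\log_2(\gamma_t/\gamma_{t+1})$ operations. By \eqref{eq_cost1}, the first call takes at most $\mc O(\Gamma+\log V)+\log_2(1/\gamma_0)$. Hence, for $t\ge1$, the iterate $\mb y^t$ is available after at most
\begin{equation}\label{eq_total}
\mc O(t\Gamma+\log V)+\log_2(1/\gamma_{t-1})
\end{equation}
operations. By \eqref{eq_desc}, the first $t$ with $\gamma_t\le\epsilon$ is $\mc O(LE_0/\epsilon^2)$. Under \eqref{eq_pl}, the first $t$ with $E_t\le\epsilon$ is $\mc O(\kappa\log(V/\epsilon))$. If $t\ge1$, we have $\gamma_{t-1}>\epsilon$ in the first case and $\gamma_{t-1}>\sqrt{2\mu\epsilon}$ in the second. Since $1/\mu\le\kappa V$, \eqref{eq_total} proves (iii).

\textit{Acceleration.} We use \cite[Proposition~4]{schmidt} with no proximal term. For an $L$-smooth, $\mu$-strongly convex $G$, it states that \eqref{eq_acc} with gradient errors $\mb e_1,\mb e_2,\dots$ satisfies
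\[
\sqrt{G(\mb u^j)-G^*}\le\vartheta^{j}\Big(\sqrt{2E_t}+\sqrt{2/\mu}\sum_{s=1}^j\vartheta^{-s}\|\mb e_s\|\Big),\qquad\vartheta=(1-\kappa^{-1/2})^{1/2}.
\]
By \eqref{eq_rel}, $\|\mb e_s\|\le\gamma_t/(32\kappa)\le\sqrt{2LE_t}/(32\kappa)$. For $j\le J\le4\sqrt\kappa$, the right side is therefore at most $(\sqrt2\,\vartheta^j+\frac14)\sqrt{E_t}$. As $\vartheta^J\le e^{-3/2}$, we get $E_{t+1}\le E_t/2$, which preserves (i).

Also $G(\mb u^j)-G^*\le3E_t\le3\gamma_t^2/(2\mu)$. Thus each $\mb u^j$ is within $2\gamma_t/\mu$ of the minimizer, and all $\mb u^j,\mb w^j$ are within $8\gamma_t/\mu$ of $\mb y^t$. An inner call has $\Delta\le8\ell\gamma_t/\mu$, input scale $\|c_t\|/(2\sqrt m)$, and target $\omega'=\|c_t\|/(64\kappa\sqrt m)$. By \eqref{eq_cost1} and \eqref{eq_rel}, it takes $\mc O(\log(2m\ell/\mu))$ operations. The outer calls telescope as before. Hence \eqref{eq_total} holds with $\Gamma$ replaced by $\sqrt\kappa\log(2m\ell/\mu)$, and $\mc O(\log(V/\epsilon))$ outer iterations give (iv).

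\textit{Rounds and limits.} The round counts are Lemmas~\ref{lem_det} and~\ref{lem_rand}. By the Borel--Cantelli lemma, the randomized count holds almost surely for all large $N$. For the costs of \cite{source}, Remark~\ref{rem_source} gives \eqref{eq_pl}, so both residuals decay geometrically. The iterates stay in a compact set and the optimizer is unique, so they converge to it.
\end{proof}

\begin{rem}
On the networks of \cite{source}, parts (ii) and (iv) give $\widetilde{\mc O}(\chi\log(1/\epsilon))$ and $\widetilde{\mc O}(\chi\sqrt\kappa\log(1/\epsilon))$ rounds. The latter is within logarithmic factors of the unquantized rate of \cite{kovalev}. Unlike \cite{momentum,lowbit,qanm}, there is no error floor. Randomness cannot cause a constraint violation, because part (i) holds for every outcome.
\end{rem}

\section{Academic Examples and Lower Bounds}\label{sec_ex}
\subsection{Stalling of the Log-Quantized Dynamics}
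With $\tilde f_i$ denoting $f_i$ plus a penalty that vanishes on $\Xi_i$, the dynamics of \cite{source} are
\begin{align*}
\dot x_i&=\textstyle\sum_jw_{ij}\big(q(\tilde f_j'(x_j))-q(\tilde f_i'(x_i))\big),\\
\dot{\mb y}_i&=\textstyle\sum_jw_{ij}\big(q(\mb y_j)-q(\mb y_i)\big)-\alpha\mb z_i,\\
\dot{\mb z}_i&=\textstyle\sum_jw_{ij}\big(q(\mb z_j)-q(\mb z_i)\big)+\frac d{dt}\nabla g_i(\mb y_i),\qquad\mb z_i(0)=0.
\end{align*}
Take two linked nodes with $f_i(x)=x^2/2$, $g_i(y)=(y-1)^2/2$, $\Xi_i=[0,2]$ and $b=2$. The optimizer has all entries equal to $1$. Start from $\mb x=\mb y=(1+a,1-a)$, where $0<a<1-e^{-\rho/2}$. Since $q(1\pm a)=1$, this state is an equilibrium. It is neither optimal nor in consensus. Thus the exact convergence asserted in \cite[Theorem~1]{source} fails for every $\rho>0$ and every $\alpha$.

\subsection{Necessity of Network Knowledge}
\begin{prop}\label{prop_D}
Consider a deterministic algorithm for anonymous nodes that receive no information about $n$ or $D$, with messages of any length. Suppose that it maintains the demand and box constraints on every fixed directed ring, for all quadratic costs, with $b=0$ and the feasible start $\mb x(0)=0$. Then it never changes the allocation on such a ring with two nodes.
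\end{prop}
\begin{proof}
Call the local inputs of the two nodes $A$ and $B$. Suppose that $A$ has load $a\ne0$ after $k\ge1$ rounds. Let $C$ be an input with box $[-|a|/(4k),|a|/(4k)]$. Consider the rings $C^k(AB)^k$ and $C^k(AB)^kA$, with links directed from left to right. After $k$ rounds, the load of a node depends only on its own input and those of its $k$ predecessors. The block $(AB)^k$ therefore has the same loads in both rings, and the extra node $A$ has load $a$. In each ring, the total load of the block $C^k$ is at most $|a|/4$ in absolute value. The totals of the two rings differ by at least $|a|/2$, so they cannot both be zero.
\end{proof}

\subsection{Near-Optimality of the Scheduling Rate}
The next bound allows identifiers, shared randomness, a known graph sequence and infeasible intermediate iterates. It combines the rotating star of \cite{kovalev} with round elimination \cite{sen}, which was applied to the related problem of intersecting two curves in \cite{assadi}.

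\begin{prop}\label{prop_lb}
For each $n\ge3$ there is a sequence of connected undirected graphs with $\chi=n-1$ and the following property. For every randomized protocol broadcasting $\beta$ bits per node per round, and every integer $t\ge1$, there is a scheduling instance with $U=8$ such that, after $t(n-2)$ rounds and with probability above $\frac12$, the allocation is infeasible or
\[
F-F^*\ge n^{-1}(288\beta nt^2)^{-4t-4}.
\]
Consequently, small accuracy $\epsilon$ requires
$\Omega\big(\chi\log(1/\epsilon)/\log(\beta\chi\log(1/\epsilon))\big)$ rounds.
\end{prop}
\begin{proof}
\textit{The network.} Take nodes $A,B$ and $n-2$ relays with public inputs. Each graph is a star with weights $1/(n-1)$, so $\chi=n-1$. In each phase of $n-2$ rounds, the relays serve as the center in turn. Until its turn, a relay hears only earlier centers. By induction, the messages sent by centers during a phase do not depend on what $A$ and $B$ send in that phase. Two players holding the inputs of $A$ and $B$ can therefore simulate a phase with one simultaneous exchange of $s=\beta(n-2)$ bits each, using public randomness.

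\textit{The costs.} Put $K=144st^2$ and $H=2t+2$. Give each internal vertex $v$ of the complete $K$-ary tree of depth $H$ an independent uniform pointer $\pi(v)\in\{0,\dots,K-1\}$. Player $A$ holds the pointers at even depths, and $B$ holds the others. Following the pointers from the root defines a target leaf. Identify leaves with cells of length $K^{-H}$ in $[0,1]$. For $x\in[0,1)$ with base-$K$ digits $d_1,d_2,\dots$, set
\[
a_A(x)=\sum_{j=1}^H(4K)^{-j}\Big(\frac{d_j}2-\mb 1_{\{j\text{ odd}\}}\,\pi(d_1\dots d_{j-1})\Big),
\]
and define $a_B$ likewise with even $j$. If $x<x'$ first differ at digit $j\le H$, the $j$th term increases by at least $\frac12(4K)^{-j}$. The later terms change in total by less than $\frac38(4K)^{-j}$. Thus both functions increase strictly from cell to cell, and they are bounded by $1$ in absolute value. Their sum vanishes on the target cell and takes values in $(4K)^{-H}\mbb Z$.

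Let $f_A(x)=\int_0^xa_A$ on $[0,1]$ and $f_B(x)=\int_0^{-x}a_B$ on $[-1,0]$. Give each relay the cost $|x|$ on $[-1,1]$, and take $b=0$, $\mb x(0)=0$. These costs are convex and $U=8$. Since $f_B$ is $1$-Lipschitz, every feasible $\mb x$ satisfies
\[
nF(\mb x)\ge\int_0^{x_A}(a_A+a_B),
\]
with equality when all relay loads vanish. A feasible allocation with $F-F^*<(2K)^{-2H}/n$ thus has $x_A$ in the target cell or an adjacent one. If the proposition failed, $A$ could name the target after $t$ exchanges with probability at least $\frac12\cdot\frac13=\frac16$.

\textit{Round elimination.} Let $P_j$ be the best probability that $A$ names the target after $j$ exchanges on a tree of depth $2j+2$. Then $P_0=1/K$. For $j\ge1$, fix an optimal protocol, which we may take to be deterministic. Let $M^A,M^B$ be its first messages, let $v$ be the depth-two vertex on the pointer path, and let $X_v=(X_v^A,X_v^B)$ be the pointers in its subtree. Given $v$, the two inputs are independent and $X_v$ is uniform. In bits, the mutual information satisfies
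\[
I(X_v;M^A,M^B\mid v)=I(X_v^A;M^A\mid v)+I(X_v^B;M^B\mid v)\le2s/K .
\]
Indeed, the mutual informations between an $s$-bit message and $K$ independent blocks sum to at most $s$. For $A$, condition on the root pointer and apply this to the $K$ subtrees among which $B$'s pointer chooses uniformly. For $B$, apply it to the $K$ depth-one subtrees, among which $A$'s root pointer chooses uniformly, and then use the chain rule.

By Pinsker's inequality, $(v,M^A,M^B)$ and $X_v$ are independent up to total variation distance $\sqrt{s/K}$. On a tree of depth $2j$, the players can publicly sample $(v,M^A,M^B)$ and place their inputs at $v$. Each then privately completes its input, conditionally on $v$, its own message and its own part of $X_v$ (arbitrarily if this event has probability zero). The completed inputs and messages have the correct joint law up to the same distance. Running the remaining exchanges gives $P_{j-1}\ge P_j-\sqrt{s/K}$. Therefore
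\[
P_t\le\frac1K+t\sqrt{s/K}\le\frac1{144}+\frac1{12}<\frac16 ,
\]
a contradiction.
\end{proof}

\section{Conclusions}\label{sec_con}
\subsection{Concluding Remarks}
One sign per coordinate suffices to co-optimize CPU loads and an ML model over time-varying directed networks, with every constraint satisfied at every round. Theorem~\ref{thm_main} covers the directed networks and smooth non-convex losses left open in \cite{source}, with stationarity as the guarantee when \eqref{eq_pl} fails. On balanced networks, its scheduling rate is optimal in the worst case up to factors logarithmic in $n$, $m$, $\chi$ and $\log(1/\epsilon)$. These gains require synchronous rounds, a feasible start and the bound $D$. Loads change only at the ends of stages, and the deterministic rule uses memory polynomial in $n$. The results are theoretical, and the constants have not been optimized.

\subsection{Future Directions}
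It remains open whether the factor $nD$ can be lowered with sign messages on general unbalanced digraphs, and whether the logarithmic gaps on balanced networks can be closed. Asynchronous operation, several resource types, and losses that depend directly on the assigned CPU share are also natural next steps.

\begin{thebibliography}{99}

\bibitem{source} M.~Doostmohammadian, Z.~R. Gabidullina, H.~R. Rabiee, Machine learning and CPU (central processing unit) scheduling co-optimization over a network of computing centers, arXiv:2510.25176 (2025).

\bibitem{momentum} M.~Doostmohammadian, S.~Pequito, Adding heavy-ball momentum to distributed constrained optimization for energy resource management subject to time-delays and quantization, arXiv:2610.24421 (2026).

\bibitem{lowbit} M.~Doostmohammadian, S.~Pequito, Low-bit distributed constrained optimization with application to optimal scheduling and allocation, arXiv:2610.24431 (2026).

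\bibitem{doan} T.~T. Doan, A.~Olshevsky, Distributed resource allocation on dynamic networks in quadratic time, arXiv:1507.07850 (2015).

\bibitem{barrier} X.~Wu, S.~Magn\'usson, M.~Johansson, Distributed safe resource allocation using barrier functions, arXiv:2207.06009 (2022).

\bibitem{danyra} W.~Wu, S.~Zhu, C.~Chen, X.~Guan, Distributed constraint-coupled resource allocation: Anytime feasibility and violation robustness, arXiv:2508.02164 (2025).

\bibitem{xiong} Y.~Xiong, L.~Wu, K.~You, L.~Xie, Quantized distributed gradient tracking algorithm with linear convergence in directed networks, arXiv:2104.03649 (2021).

\bibitem{zoom} A.~I. Rikos, W.~Jiang, T.~Charalambous, K.~H. Johansson, Distributed optimization with finite bit adaptive quantization for efficient communication and precision enhancement, arXiv:2409.05418 (2024).

\bibitem{wang} H.~Wang, M.~Liwang, Y.~Hong, K.~H. Johansson, X.~Yi, Unified communication compression beyond global error bounds for distributed nonconvex optimization, arXiv:2604.10615 (2026).

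\bibitem{chen} Y.~Chen, A.~Hashemi, H.~Vikalo, Communication-efficient variance-reduced decentralized stochastic optimization over time-varying directed graphs, arXiv:2101.09583 (2021).

\bibitem{qanm} R.~Wu, X.~Du, M.~Doostmohammadian, K.~H. Johansson, A.~I. Rikos, Distributed optimization with Nesterov momentum and finite-time quantized averaging over directed networks: Extended version, arXiv:2604.16906 (2026).

\bibitem{kovalev} D.~Kovalev, E.~Gasanov, A.~Gasnikov, P.~Richt\'arik, Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks, in: Advances in Neural Information Processing Systems 34, 2021.

\bibitem{carli} R.~Carli, F.~Fagnani, P.~Frasca, S.~Zampieri, Efficient quantization for average consensus, arXiv:0903.1337 (2009).

\bibitem{rikos} A.~I. Rikos, A.~Grammenos, E.~Kalyvianaki, C.~N. Hadjicostis, T.~Charalambous, K.~H. Johansson, Optimal CPU scheduling in data centers via a finite-time distributed quantized coordination mechanism, in: 60th IEEE Conference on Decision and Control, 2021, pp. 6276--6281.

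\bibitem{aysal} T.~C. Aysal, M.~J. Coates, M.~G. Rabbat, Distributed average consensus with dithered quantization, IEEE Transactions on Signal Processing 56 (2008).

\bibitem{frasca} P.~Frasca, R.~Carli, F.~Fagnani, S.~Zampieri, Average consensus on networks with quantized communication, International Journal of Robust and Nonlinear Control 19 (2009).

\bibitem{xing} H.~Xing, Y.~Mou, M.~Fu, Z.~Lin, Distributed bisection method for economic power dispatch in smart grid, IEEE Transactions on Power Systems 30 (2015).

\bibitem{blanc} T.~Blanc, G.~A. Di~Luna, G.~Viglietta, Computing in anonymous dynamic networks with one-bit communications, arXiv:2607.08358 (2026).

\bibitem{diluna} G.~A. Di~Luna, G.~Viglietta, Computation in anonymous directed dynamic networks: Exact worst-case termination time and network-wise intractability, arXiv:2611.01761 (2026).

\bibitem{schmidt} M.~Schmidt, N.~Le~Roux, F.~Bach, Convergence rates of inexact proximal-gradient methods for convex optimization, in: Advances in Neural Information Processing Systems 24, 2011, arXiv:1109.2415.

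\bibitem{sen} P.~Sen, S.~Venkatesh, Lower bounds for predecessor searching in the cell probe model, Journal of Computer and System Sciences 74 (2008).

\bibitem{assadi} S.~Assadi, N.~Karpov, Q.~Zhang, Distributed and streaming linear programming in low dimensions, in: ACM Symposium on Principles of Database Systems, 2019.

\end{thebibliography}

\end{document}
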